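# Global Order-Value Optimization with generic convex losses at a cost linear in the number of local minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given functions $f_1,\dots,f_m$ on $\Omega\subset\mathbb R^n$, the Order-Value Optimization (OVO) problem asks for a point at which the $p$-th smallest of their values is least. If the $f_i$ are the losses of a portfolio in equally likely scenarios, this is the minimization of the discrete Value-at-Risk (VaR).

The difficulty of the problem is usually blamed on its many local minimizers. We prove that, for convex losses in general position on a compact convex set, there is no other obstacle. If there are $N$ local minimizers, a randomized method finds a global minimizer with probability at least $1-\delta$ by solving, on average, at most $N\,m\,(1+\ln p)\lceil p\ln(1/\delta)\rceil$ convex minimax problems, whatever the dimension. A deterministic method finds and certifies a global minimizer with a number of such problems that is polynomial in $m$ and $N$.

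The exponent 1 of $N$ is optimal under the randomized Strong Exponential Time Hypothesis. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no bound polynomial in the number of local minimizers holds without general position, or for unequal scenario probabilities, or for the sum of the $p$ smallest losses.

**Key words:** Order-value optimization, Value-at-Risk, global optimization, local minimizers, complexity, derandomization.

## 1 Order-Value Optimization problem

Let $f_1,\dots,f_m$ be continuous on $\Omega\subset\mathbb R^n$ and let $1\le p\le m$. Write $F_p(x)$ for the $p$-th smallest of the numbers $f_1(x),\dots,f_m(x)$. The OVO problem is

$$\text{Minimize } F_p(x)\quad\text{subject to}\quad x\in\Omega. \tag{1}$$

Three of its uses, described in [4], have standard versions with convex $f_i$:

1. If $f_i(x)$ is the loss of the portfolio $x$ in scenario $i$, then $F_p$ is the VaR at level $p/m$.
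2. If $f_i(x)=|a_i^Tx-y_i|$, then (1) is least quantile regression, which ignores $m-p$ outliers.
3. With the same residuals and small $p$, (1) looks for a linear pattern followed by a minority of the data.

Even for affine losses, $F_p$ is nonconvex and VaR optimization is NP-hard [6].

In [3] and [4], Cauchy and quasi-Newton methods were shown to have stationary limit points. Later local methods include the regularized method of [2] and difference-of-convex algorithms such as [17]. Global methods were given in [15] and, for general minima of finitely many functions, in [18]. For fixed $n$ there are polynomial algorithms whose exponent grows with $n$ [7, 8, 14].

Andreani, Martínez, Salvatierra and Yano [4] attribute the difficulty of (1) to nonsmoothness and to the abundance of local minimizers. This suggests a question: *is the OVO problem easy whenever it has few local minimizers?* For nonconvex problems in general the answer is no, since a single deep minimizer may be very hard to locate.

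The closest earlier results are those of Krivulin [13] and Matoušek [14]. In our terms, their methods list the local minimizers of $F_m$, then those of $F_{m-1}$, and so on down to $F_p$. Their cost depends on all these functions, and it can be exponential when $F_p$ has a single local minimizer. Moreover, we will see that no method can list the local minimizers of $F_p$ in time polynomial in their number, unless $\mathrm{NP}\subset\mathrm{BPP}$.

In this paper we show that the answer is nevertheless yes, for convex losses in general position on a compact convex set. General position holds almost surely for independent scenarios with atomless losses. The best local minimizer can be found at an expected cost *linear* in the number of local minimizers, and deterministically at a polynomial cost. That number need not be known, and nothing is assumed about basins of attraction, conditioning or dimension. To our knowledge, no bound of this type was available for (1).

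The randomized algorithm is stated in Section 2 and analyzed in Section 3. Section 4 contains the deterministic algorithm. Section 5 adds a polynomial bound for local minimization. VaR with arbitrary probabilities is treated in Section 6. Section 7 gives lower bounds, and Section 8 lists open questions.

**Notation.**

$I=\{1,\dots,m\}$, and a *$p$-set* is a subset of $I$ with $p$ elements;

$A+j=A\cup\{j\}$, and $\subset$ allows equality;

$\varphi_A(x)=\max_{i\in A}f_i(x)$;

$H_p=1+\frac12+\dots+\frac1p$;

$\|\cdot\|$ is the Euclidean norm;

$\preceq$ is the lexicographic order on $\mathbb R^2$.

## 2 Main algorithm

**Assumption A0.** *The set $\Omega$ is nonempty, compact and convex, and $f_1,\dots,f_m$ are convex and continuous on $\Omega$.*

For a nonempty $A\subset I$, the *subproblem* associated with $A$ is the convex problem

$$\text{Minimize }\varphi_A(x)\quad\text{subject to}\quad x\in\Omega .$$

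Let $v(A)$ be its optimal value and $x_A$ its solution of least norm. We measure cost by the number of subproblems solved. Since $F_p=\min_{|S|=p}\varphi_S$, the optimal value of (1) is

$$F_*=\min_{|S|=p}v(S). \tag{2}$$

**Definition.** The *closure* of $A\neq\emptyset$ is

$$C(A)=\{i\in I\mid f_i(x_A)\le v(A)\},$$

and $C(\emptyset)=\emptyset$. A set $A$ is *closed* if $C(A)=A$. We denote by $N$ the number of closed $p$-sets.

Lemma 3.2 will show that $N$ never exceeds the number of local minimizers of (1). Observe that $A\subset C(A)$ and that, for $A\ne\emptyset$,

$$F_p(x_A)\le v(A)\iff |C(A)|\ge p. \tag{3}$$

The algorithm is a branch-and-bound scheme that builds the set of retained scenarios one index at a time. Most branches are thrown away at random. The rate is chosen so that every $p$-set keeps, on average, exactly one branch at each depth.

**Algorithm 2.1**

Let $\bar x\in\Omega$ be arbitrary. A *run* consists of calling Search$(\emptyset)$ and reporting the final $\bar x$. The procedure Search$(A)$ has two steps.

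**Step 1.** (Bounding) If $A=\emptyset$, go to Step 2. Otherwise, compute $x_A$ and $v(A)$. If $F_p(x_A)<F_p(\bar x)$, set $\bar x\leftarrow x_A$. Then, if $v(A)\ge F_p(\bar x)$, return.

**Step 2.** (Random branching) For each $j\notin A$ independently, with probability $1/(p-|A|)$, call Search$(A+j)$.

**Remarks**

- By (3), Step 2 is reached only if $|C(A)|<p$. In particular $|A|<p$ there, so the algorithm is well defined and the recursion has depth at most $p$.
- Random thinning of a search tree was used in [16] to estimate its size. The chance that a random set lies inside an optimal one is exploited in [9] for exponential-time algorithms. What we add is the link between the size of the thinned tree and the local minimizers of $F_p$.

## 3 Global minimization

Our general position assumption says that a scenario left out of a subproblem never ties with its optimal value.

**Assumption A1.** *For every nonempty $A\subset I$ and every $j\notin A$, we have $f_j(x_A)\ne v(A)$.*

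The first lemma shows that this is the typical situation.

**Lemma 3.1.** *Let $f_1,\dots,f_m$ be independent random functions satisfying **A0**, with $\Pr[f_j(x)=t]\le\gamma$ for all $j\in I$, $x\in\Omega$ and $t\in\mathbb R$. Then **A1** fails with probability at most $m2^m\gamma$.*

*Proof.* If $j\notin A$, the pair $(x_A,v(A))$ is independent of $f_j$. So each of the at most $m2^m$ forbidden equalities has probability at most $\gamma$. $\square$

In particular, **A1** holds almost surely when $\gamma=0$. For arbitrary data, add to each $f_j$ an independent constant, uniform on $100\,m2^m$ equally spaced points of $[0,\eta]$. We call this a *random shift of size $\eta$*. It changes $F_p$ by at most $\eta$, needs polynomially many bits, and yields **A1** with probability at least $0.99$.

The next lemma gives the meaning of $N$.

**Lemma 3.2.** *Under **A0**, the points $x_S$, where $S$ is a closed $p$-set, are $N$ distinct local minimizers of (1). If also **A1** holds and the subproblem of every $p$-set has a unique solution, there are no other local minimizers.*

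*Proof.* Let $S$ be a closed $p$-set. Then $f_j(x_S)>\varphi_S(x_S)$ for all $j\notin S$. So $F_p=\varphi_S$ near $x_S$, and $x_S$ is a local minimizer. The point determines $S$, as the indices of the $p$ smallest losses.

For the converse, let $x$ be a local minimizer and let $S$ be any $p$-set with $\varphi_S(x)=F_p(x)$. Since $\varphi_S\ge F_p$, the point $x$ minimizes $\varphi_S$ locally, and hence globally. Thus $x=x_S$.

Suppose that $f_j(x)\le F_p(x)$ for some $j\notin S$. Take $i\in S$ with $f_i(x)=F_p(x)$, and let $S'$ be $S$ with $i$ replaced by $j$. Then $\varphi_{S'}(x)=F_p(x)$, so $x=x_{S'}$ and $f_i(x_{S'})=v(S')$. This contradicts **A1**. Therefore $S$ is closed. $\square$

We compare subproblems by means of $w(A)=(v(A),\|x_A\|)$.

**Lemma 3.3.** *Assume that **A0** and **A1** hold.*

*(a) If $\emptyset\ne A\subset C(B)$, then $w(A)\preceq w(B)$, and equality implies $x_A=x_B$.*

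*(b) For $A\neq\emptyset$, the set $C(A)$ is closed, $x_{C(A)}=x_A$ and $v(C(A))=v(A)$.*

*(c) If $j\notin C(A)$, then $f_j(x_{A+j})=v(A+j)$.*

*(d) If $e,j\notin C(A)$, $e\ne j$ and $j\in C(A+e)$, then $w(A+j)\prec w(A+e)$.*

*Proof.* (a) We have $v(A)\le\varphi_A(x_B)\le v(B)$. If $v(A)=v(B)$, then $x_B$ solves the subproblem of $A$. The claim follows because the solution of least norm is unique.

(b) Apply (a) to the inclusions $A\subset C(C(A))$ and $C(A)\subset C(A)$. This gives $w(A)=w(C(A))$. So the two sets have the same solution and value, and hence the same closure.

(c) The case $A=\emptyset$ is trivial. Otherwise, put $y=x_{A+j}$ and $t=v(A+j)$. By (a), $w(A)\preceq w(A+j)$. The inequality is strict, since equality would give $j\in C(A)$.

Suppose that $f_j(y)<t$. For small $\lambda>0$, the point $z=(1-\lambda)y+\lambda x_A$ satisfies

$$f_j(z)<t,\qquad \varphi_A(z)\le(1-\lambda)t+\lambda v(A).$$

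If $v(A)<t$, then $\varphi_{A+j}(z)<t$. If $v(A)=t$, then $\|x_A\|<\|y\|$, so $z$ minimizes $\varphi_{A+j}$ and $\|z\|<\|y\|$. Both cases contradict the definition of $y$.

(d) Since $A+j\subset C(A+e)$, part (a) gives $w(A+j)\preceq w(A+e)$. Equality would give, by (a) and (c), $f_j(x_{A+e})=v(A+e)$. As $j\notin A+e$, this is excluded by **A1**. $\square$

The following lemma says that every set that the algorithm can expand lies inside the scenario set of a local minimizer. Its first assertion is the argument by which Matoušek [14] connects consecutive levels.

**Lemma 3.4.** *Assume that **A0** and **A1** hold. If $D\ne I$ is closed and $e\notin D$ minimizes $w(D+e)$, then $D+e$ is closed. Consequently, every $A$ with $|C(A)|\le p$ is contained in a closed $p$-set, which can be found from $C(A)$ by solving at most $pm$ subproblems.*

*Proof.* By Lemma 3.3(d), an index $j\in C(D+e)\setminus(D+e)$ would satisfy $w(D+j)\prec w(D+e)$. So there is no such index. For the second assertion, start from the closed set $C(A)$ and repeat this step until the size is $p$. $\square$

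We can now prove the main result.

**Theorem 3.1.** *Assume that **A0** and **A1** hold.*

*(a) A run of Algorithm 2.1 reports a global minimizer with probability at least $1/p$.*

*(b) The expected number of subproblems solved in a run is at most*

$$N\,\big(p+(m-p)H_p\big)\le N\,m\,(1+\ln p).$$

*Hence, for $\delta\in(0,1)$, the best point of $\lceil p\ln(1/\delta)\rceil$ independent runs is a global minimizer with probability at least $1-\delta$.*

*Proof.* Make all the random choices in advance. They define a random tree $\mathcal T$ whose nodes are sequences of distinct indices. The root is the empty sequence. A node of length $k<p$ has each of its $m-k$ extensions as a child, independently, with probability $1/(p-k)$. Thus a given sequence of length $k\le p$ belongs to $\mathcal T$ with probability $1/(p)_k$, where $(p)_k=p(p-1)\cdots(p-k+1)$. The calls made in the run form a subtree of $\mathcal T$.

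(a) Let $S_*$ attain the minimum in (2). Consider a node of length $p-r$ with entries in $S_*$. Let $s_r$ be the probability that its subtree contains an ordering of $S_*$. Then $s_1=1$ and, for $r\ge2$,

$$s_r=1-\Big(1-\frac{s_{r-1}}r\Big)^r\ge1-\exp(-s_{r-1})\ge\frac{s_{r-1}}{1+s_{r-1}} .$$

By induction, $s_r\ge1/r$. So, with probability at least $1/p$, the tree $\mathcal T$ contains an ordering of $S_*$.

In that case the run follows this branch until it returns at Step 1 for some $A\subset S_*$. This happens at the latest when $A=S_*$. At that moment

$$F_p(\bar x)\le v(A)\le v(S_*)=F_*,$$

and $F_p(\bar x)$ never increases afterwards.

(b) A node at which Step 2 is executed has $|C(A)|<p$. By Lemma 3.4, its entries lie in a closed $p$-set. There are at most $N\,(p)_k$ sequences of length $k$ with entries in a closed $p$-set, and each has $m-k$ extensions. So the expected number of calls of length $k+1$ is at most

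$$\frac{N\,(p)_k\,(m-k)}{(p)_{k+1}}=N\,\frac{m-k}{p-k}.$$

Summing over $k=0,\dots,p-1$ gives the bound. $\square$

## 4 Deterministic algorithm

Algorithm 2.1 gives no proof that its answer is optimal. In this section we obtain such a proof, with no randomness, at a cost that is still polynomial in $N$.

Let $\mathcal L$ be a family of $p$-sets. We say that $R\subset I$ is *covered* if it is contained in a member of $\mathcal L$. The next lemma, which is purely combinatorial, replaces all the $p$-sets outside $\mathcal L$ by a short list of uncovered sets.

**Lemma 4.1.** *Given a family $\mathcal L$ of $L\ge1$ $p$-sets, one can compute deterministically, in time polynomial in $m$ and $L$, a family $\mathcal R$ of uncovered sets such that every $p$-set $S_*\notin\mathcal L$ contains a member of $\mathcal R$.*

The proof draws pairwise independent samples along a walk on an expander graph, a device used in [5]. We need two standard facts (see [10], Sections 3 and 8).

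**(E1)** There is an absolute constant $\Delta$ such that, for every $q$, one can construct in time polynomial in $q$ a $\Delta$-regular multigraph on $\mathbb Z_q^2$ whose transition matrix has all its nontrivial eigenvalues in $[-1/32,1/32]$. A fixed power of the Margulis–Gabber–Galil graph, with loops added, has this property.

**(E2)** Let $B_1,\dots,B_\ell$ be vertex sets of density at most $\beta$ in this graph. A random walk $u_1,\dots,u_\ell$ with uniform $u_1$ satisfies $u_t\in B_t$ for all $t$ with probability at most $(\beta+1/32)^{\ell-1}$.

*Proof of Lemma 4.1.* Take a prime $q$ with $4m\le q\le8m$, and put $\ell=2+\lceil32\ln L\rceil$. The graph in (E1) has $K=q^2\Delta^{\ell-1}$ walks with $\ell$ vertices. Both $K$ and $2^\ell$ are polynomial in $m$ and $L$.

We build a list of candidates for each $S\in\mathcal L$ and each $d\in\{1,\dots,m\}$. The family $\mathcal R$ consists of all the uncovered candidates.

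*Construction.* Fix $S$ and $d$. Call $S'\in\mathcal L$ *near* if $|S'\setminus S|<2d$, and *far* otherwise. Put $h=\lfloor q/(4d)\rfloor\ge1$ and $\theta=h/q$, so that

$$\frac1{8d}\le\theta\le\frac1{4d}. \tag{4}$$

Let $c_{t,i}\in\mathbb Z_q$, for $1\le t\le\ell$ and $i\in I$, be numbers to be chosen below. For a vertex $u=(a,b)$ define

$$W_t(u)=\{i\in I\mid (ai+b+c_{t,i})\bmod q<h\}.$$

For a walk $(u_1,\dots,u_\ell)$ and $J\subset\{1,\dots,\ell\}$, put $W_J=\bigcup_{t\in J}W_t(u_t)$. Let $W$ be the union over all $t$. The candidates are the sets

$$(W_J\cap S)\cup Q\cup\{e\}, \tag{5}$$

taken over all walks, all $J$, all near $S'$, all $Q\subset W\cap(S'\setminus S)$ and all $e\in I$.

*Choice of the $c_{t,i}$.* The number of candidates is at most $2^\ell m\,\Phi$, where

$$\Phi=\sum_{\text{walks}}\ \sum_{S'\text{ near}}\ \prod_{i\in S'\setminus S}\ \prod_{t=1}^{\ell}\big(1+\mathbf 1[i\in W_t(u_t)]\big).$$

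Suppose for a moment that the $c_{t,i}$ are independent and uniform. In each product, the factors depend on different $c_{t,i}$ and have mean $1+\theta$. By (4),

$$\mathbb E\,\Phi\le KL(1+\theta)^{2d\ell}\le KL\,2^\ell .$$

If some of the $c_{t,i}$ are fixed, the conditional expectation of $\Phi$ is obtained by replacing each undetermined factor by $1+\theta$. So it can be computed in polynomial time. Fix the $c_{t,i}$ one at a time, each at a value that minimizes this conditional expectation. At the end $\Phi\le KL2^\ell$. Hence there are at most $4^\ell mKL$ candidates, and they can be listed in polynomial time.

*Correctness.* This part holds for any values of the $c_{t,i}$. Let $S_*\notin\mathcal L$ be a $p$-set. Choose $S\in\mathcal L$ minimizing $d=|S_*\setminus S|\ge1$. Put $Z=S\setminus S_*$, so that $|Z|=d$.

By the choice of $S$, for every $S'\in\mathcal L$ there is a set $X(S')\subset S_*\setminus S'$ with $d$ elements. If $S'$ is far, then

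$$|(S\cap S_*)\setminus S'|\ge|S\setminus S'|-|Z|\ge d,$$

and we take $X(S')$ inside $S$ as well. In every case $X(S')$ is disjoint from $Z$.

Fix $S'$ and $t$, and let $u$ be a uniform vertex. The events $i\in W_t(u)$ are pairwise independent and have probability $\theta$. For each $i\in X(S')$, the probability that $i$ is the only element of $X(S')\cup Z$ in $W_t(u)$ is therefore at least $\theta-2d\theta^2$. These $d$ events are disjoint. So, by (4),

$$\Pr\big[W_t(u)\text{ meets }X(S')\text{ and misses }Z\big]\ge d\theta(1-2d\theta)\ge\frac1{16}.$$

By (E2), the probability that this event fails at every step of a random walk is at most $(31/32)^{\ell-1}<1/L$. Hence there is a walk along which, for each $S'\in\mathcal L$, the event occurs at some step.

Take this walk, and let $J$ be the set of all $t$ such that $W_t(u_t)$ misses $Z$. Define

$$R_0=W_J\cap S,\qquad R_1=W_J\cap S_* .$$

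Since $W_J$ misses $Z$, we have $R_0\subset R_1\subset S_*$. The set $R_1$ meets every $X(S')$, so it is uncovered. The set $R_0$ is covered by $S$. It meets $X(S')$ for every far $S'$, so no far set contains it.

Add the elements of $R_1\setminus R_0$ to $R_0$ one at a time, and stop at the first uncovered set. Write it as $R_0\cup Q\cup\{e\}$, where $e$ is the last element added and $Q$ consists of the earlier ones. Then $R_0\cup Q\subset S'$ for some $S'\in\mathcal L$, and $S'$ must be near. Moreover $Q\subset W_J\setminus S$, so $Q\subset W\cap(S'\setminus S)$. We have found an uncovered set of the form (5) inside $S_*$. $\square$

The algorithm keeps a list of local minimizers and uses Lemma 4.1 to test whether the search is finished.

**Algorithm 4.1**

Find one closed $p$-set by applying Lemma 3.4 to $A=\emptyset$, and let $\mathcal L$ consist of this set.

**Step 1.** (Test sets) Compute the family $\mathcal R$ of Lemma 4.1 and solve the subproblem of each $R\in\mathcal R$.

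**Step 2.** (New local minimizer) If $|C(R)|<p$ for some $R\in\mathcal R$, extend one such $R$ to a closed $p$-set by Lemma 3.4. Add this $p$-set to $\mathcal L$ and go to Step 1.

**Step 3.** (Termination) Choose $B\in\mathcal L\cup\mathcal R$ with least $v(B)$ and return $x_B$.

**Theorem 4.1.** *Assume that **A0** and **A1** hold. Algorithm 4.1 returns a global minimizer of (1). The number of subproblems, function evaluations and other operations is bounded by a polynomial in $m$ and $N$ that does not depend on $n$, $\Omega$ or the losses.*

*Proof.* The set added at Step 2 contains an uncovered set, so it is new. Hence $|\mathcal L|\le N$ throughout, and Step 1 is executed at most $N$ times. Lemmas 3.4 and 4.1 give the bound on the cost.

At Step 3, every $p$-set contains a member of $\mathcal L\cup\mathcal R$. By (2), $v(B)\le F_*$. On the other hand $|C(B)|\ge p$, so $F_p(x_B)\le v(B)$ by (3). $\square$

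The last paragraph shows that the convex problems indexed by $\mathcal L\cup\mathcal R$ certify global optimality. The degree of the polynomial is large, and we have not tried to reduce it.

## 5 Local minimization

When $N$ is too large for the previous methods, one may settle for a local minimizer that is no worse than a given point. The same lemmas give one at a cost that does not depend on $N$.

**Algorithm 5.1**

Given $x_0\in\Omega$, set $A=E=\emptyset$ and $T=\{i\mid f_i(x_0)\le F_p(x_0)\}$.

**Step 1.** If $T\subset C(A)\cup E$, return $x_T$. Otherwise, choose $e\in T\setminus(C(A)\cup E)$ and solve the subproblem of $A+e$.

**Step 2.** If $|C(A+e)|<p$, set $A\leftarrow A+e$ and $E\leftarrow\emptyset$. Otherwise, set $T\leftarrow C(A+e)$ and $E\leftarrow E+e$. Go to Step 1.

**Theorem 5.1.** *Assume that **A0** and **A1** hold. After at most $pm$ subproblems, Algorithm 5.1 returns a local minimizer $x$ of (1) with $F_p(x)\le F_p(x_0)$.*

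*Proof.* The relations

$$A\subset T,\qquad |C(A)|<p\le|T|,\qquad v(T)\le F_p(x_0)$$

hold initially and are preserved. For the last one, note that $v(C(A+e))=v(A+e)\le v(T)$. The set $A$ only grows and has fewer than $p$ elements. For each $A$, at most $m$ subproblems are solved. This gives the bound.

At termination $E\neq\emptyset$, because $|T|>|C(A)|$. Let $e_1,\dots,e_k$ be its elements in order of insertion. Then $T=C(A+e_k)$, so $T$ is closed and $x_T=x_{A+e_k}$ is already known.

Since $e_{i+1}\in C(A+e_i)$, Lemma 3.3(d) shows that $w(A+e_i)$ decreases strictly with $i$. By the same lemma, no $e_i$ with $i<k$ can belong to $T$. Thus $T\subset C(A)+e_k$, which forces $|T|=p$. By Lemma 3.2, $x_T$ is a local minimizer, and $F_p(x_T)=v(T)\le F_p(x_0)$. $\square$

## 6 Application

In the basic portfolio model, $\Omega$ is a polytope given by linear inequalities and the losses are affine. A subproblem then consists of a linear program followed by a convex quadratic program. For rational data both are solvable in polynomial time [12]. Every subproblem is built from the original data, so the numbers involved do not grow during the computation.

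**Corollary 6.1.** *Consider rational affine losses on a rational polytope, satisfying **A1**, with input size $\sigma$. A portfolio of globally minimal VaR at level $p/m$ can be found with probability at least $2/3$ in expected time $N\sigma^{O(1)}$, and deterministically in time $(N\sigma)^{O(1)}$.*

Suppose now that scenario $i$ has probability $\pi_i>0$, and write $\pi(A)=\sum_{i\in A}\pi_i$. The VaR at level $\alpha\in(0,1]$ is

$$V(x)=\min_{\pi(S)\ge\alpha}\varphi_S(x).$$

Call $x\in\Omega$ *stationary* if no $y\in\Omega$ satisfies $f_i(y)<f_i(x)$ for all $i$ with $f_i(x)=V(x)$. For differentiable convex losses, this is the condition of [4] with $\varepsilon=0$, applied to $V$.

Section 7 shows that counting local minimizers is not enough in this setting. The next theorem shows that counting stationary points is.

**Theorem 6.1.** *Assume that **A0** and **A1** hold and that $V$ has $M<\infty$ stationary points. In Algorithm 2.1, replace $F_p$ by $V$, and call Search$(A+j)$ with probability*

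$$\min\{1,\ \pi_j/(\alpha-\pi(A))\}.$$

*Then a run finds a global minimizer of $V$ with probability at least $1/(m+1)$, and solves at most $m^3M$ subproblems on average.*

*Proof.* Step 2 is reached only if $\pi(C(A))<\alpha$. Define $\mathcal T$ as in Theorem 3.1, with the new probabilities, giving no children to nodes with $\pi(A)\ge\alpha$.

Let $S_*$ minimize $v$ subject to $\pi(S_*)\ge\alpha$. At a node $A\subset S_*$ with $\pi(A)<\alpha$, the probabilities of the children inside $S_*$ add up to at least 1. Let $s_r$ be the least probability, over nodes $A\subset S_*$ with $|S_*\setminus A|=r$, that the subtree of $A$ contains a node $A'\subset S_*$ with $\pi(A')\ge\alpha$. Then $s_0=1$ and $s_r\ge1-\exp(-s_{r-1})$, so $s_r\ge1/(r+1)$. The first claim follows as in Theorem 3.1(a).

Now let $\pi(C(A))<\alpha$. By Lemma 3.4 there are closed sets $D\supset A$ and $T=D+e$ with $\pi(D)<\alpha\le\pi(T)$. By Lemma 3.3(c), $f_e(x_T)=v(T)$. So the losses smaller than $v(T)$ at $x_T$ have their indices in $D$, and therefore $V(x_T)=v(T)$.

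The point $x_T$ is stationary. Indeed, a small step toward a point that reduces all the active losses would reduce $\varphi_T$. Moreover, $x_T$ determines $T=\{i\mid f_i(x_T)\le V(x_T)\}$. So at most $mM$ sets $D$ arise in this way, and every expanded node lies inside one of them.

A node $A\subset D$ has, on average, at most $(\pi(D)-\pi(A))/(\alpha-\pi(A))<1$ children inside $D$. Hence the expected number of nodes inside $D$ is at most $|D|+1\le m$. Each of them has at most $m$ children, and the second claim follows. $\square$

## 7 Lower bounds

All data in this section are rational, and $\sigma$ denotes the input size. An algorithm *solves* a class of instances if it returns a global minimizer of each of them with probability at least $2/3$.

The randomized Strong Exponential Time Hypothesis (see [11]) states that there is no $\epsilon>0$ such that, for every $k$, $k$-SAT with $m$ variables has a bounded-error algorithm running in time $O(2^{(1-\epsilon)m})$. Under it, the linear dependence on $N$ is optimal.

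**Theorem 7.1.** *Under this hypothesis, there is no $\epsilon\in(0,1)$ such that the instances of Corollary 6.1 can be solved in expected time $N^{1-\epsilon}\sigma^{O(1)}$.*

*Proof.* Take a $k$-SAT formula with $m$ variables, and test the all-false assignment directly. For each $p=1,\dots,m$, let $\Omega$ consist of the $x\in[0,1]^m$ with $\sum x_i=p$ such that, in each clause, the literals $x_i$ or $1-x_i$ add up to at least 1. Skip $p$ if $\Omega$ is empty. Let $f_i(x)=1-x_i$, with a random shift of size $1/(4m)$.

A satisfying assignment with $p$ true variables gives $F_*\le1/(4m)$. Conversely, if $F_p(x)<1/(2m)$, then $p$ coordinates of $x$ exceed $1-1/(2m)$. Their indicator vector is at $\ell_1$-distance less than 1 from $x$, so it satisfies every clause.

Since $N\le2^m$, we may stop the supposed algorithm after time $2^{(1-\epsilon)m}\sigma^{O(1)}$ and still have a constant probability of success. This decides the formula in time $O(2^{(1-\epsilon/2)m})$ for every $k$. $\square$

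The next theorem shows that the main result fails for three close relatives of our problem.

**Theorem 7.2.** *Consider affine losses on a polytope. Unless $\mathrm{NP}\subset\mathrm{BPP}$, none of the following classes can be solved in expected time polynomial in $\sigma$ and the number of local minimizers:*

*(a) minimization of $F_p$ without **A1**;*

*(b) minimization of $V$ with arbitrary probabilities, under **A1**;*

*(c) minimization of the sum of the $p$ smallest losses, under **A1**.*

*Proof.* In each case we encode an NP-complete problem so that the optimal value reveals the answer, and so that negative instances have exactly one local minimizer. This suffices. Run the supposed algorithm for 100 times its expected time bound for one local minimizer, and answer "no" only if it stops with a value that indicates a negative instance. The error probability is less than $0.36$.

(a) Take a graph with $r$ vertices, and ask for an independent set of size $\kappa$, where $1\le\kappa\le r$. Put $s=\sum_u x_u$ and $\Omega=\{x\in\mathbb R^r\mid x\ge0,\ s\le1\}$. The losses are

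$$\frac{3s}{4\kappa}-x_u\ \text{ for each vertex }u,\qquad r\text{ copies of }\ x_u+x_{u'}-\frac{5s}{4\kappa}\ \text{ for each edge }uu'.$$

Choose $p$ so that $m-p=r-\kappa$. Weights $1/\kappa$ on an independent set of size $\kappa$ give $F_p\le-1/(4\kappa)$.

Conversely, suppose that $x\ne0$ and $F_p(x)\le0$. At most $r-\kappa$ losses are positive. So no edge loss is positive, and at least $\kappa$ vertices have $x_u\ge3s/(4\kappa)$. No two of these vertices can be adjacent.

Thus, in a negative instance, $F_p$ is positive away from the origin. Since it is positively homogeneous, the origin is its only local minimizer.

(b) Use the same losses on the face $s=1$, each with probability $1/(m+p)$. Add the loss $f_0(x)=-(1+x_1)/(16\kappa)$ with probability $\alpha=p/(m+p)$. Apply a random shift of size $1/(32\kappa)$. Then $V=\min\{f_0,F_p\}$.

In a negative instance $V=f_0$, which has one local minimizer and minimum at least $-1/(8\kappa)$. In a positive instance, $\min V\le-7/(32\kappa)$.

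(c) Take a graph with $g\ge1$ edges, and ask for a cut with at least $\kappa\ge1$ edges. Let $\Omega=\{(y,s)\mid 0\le y_u\le s\le1\text{ for all }u\}$. For each edge $uu'$ use the two losses

$$\pm(y_u-y_{u'})+(\kappa-\tfrac12)s/g,$$

and let $p=g$. The sum of the $p$ smallest losses is $(\kappa-\frac12)s-\sum_{uu'}|y_u-y_{u'}|$. Apply a random shift of size $1/(4g)$. In a positive instance the minimum is at most $-1/4$.

In a negative instance, every sum of $p$ unshifted losses is a linear function bounded below by $s/2$ on $\Omega$. So every sum of $p$ shifted losses decreases strictly along each segment toward the origin, and so does the least of these sums. The origin is then the only local minimizer, and its value is nonnegative. $\square$

Finally, our algorithms could not have worked by listing the local minimizers.

**Theorem 7.3.** *For convex quadratic losses on a cube, satisfying **A1**, it is NP-hard under randomized reductions to decide whether $F_p$ has more than one local minimizer.*

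*Proof.* Take the cut problem above, with $r$ vertices. Let $\Omega=[0,1]^r$ and $p=r+1$. The losses are:

- $r$ copies of $G(x)=4\big(\sum_{uu'}(x_u-x_{u'})^2-\kappa\big)+2$, where the sum is over the edges;
- the function $\psi(x)=\frac1{2r}\sum_u x_u$;
- the $2r$ functions $1+|x_u-a|$ with $a\in\{0,1\}$, which are affine on $\Omega$.

Apply a random shift of size $\eta=1/(20g)$. Since $G(0)\le-2$, near the origin $F_p$ equals the shifted $\psi$. So the origin is a local minimizer. In a negative instance $G\le-2$ on the whole cube, by convexity. Then $F_p$ equals the shifted $\psi$ everywhere, and there is no other local minimizer.

In a positive instance, take $z\in\{0,1\}^r$ with $G(z)\ge2$. Let $S$ consist of $\psi$ and the $r$ losses $1+|x_u-z_u|$. Then $1\le v(S)\le1+\eta$, so $\|x_S-z\|_\infty\le\eta$. At $x_S$, every loss outside $S$ is at least $2-16g\eta>1+\eta$. Hence $S$ is a closed $p$-set, and $x_S$ is a local minimizer with value at least 1, different from the origin. $\square$

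In the negative instances of this proof, each $z\in\{0,1\}^r$ gives a closed set of size $2r+1$, formed by the corresponding $S$ and the copies of $G$. The level-by-level enumeration of [14] therefore visits at least $2^r$ sets, although $N=1$.

## 8 Conclusions

For convex losses in general position on a compact convex set, the cost of solving the OVO problem globally is controlled by the number of its local minimizers. The dependence is linear for a simple randomized method and polynomial for a deterministic one. In particular, the problem needs only polynomially many convex subproblems on every such class of instances with polynomially many local minimizers.

The results do not say that $N$ is usually small. For unconstrained regression with generic data and $p>n$, it equals $\binom{m-p+n}{n}$ [13], and in that case our bounds do not improve on enumeration. Nonconvex losses, such as those of the banking model in [4], are not covered, and we have made no numerical tests.

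Three questions remain open. Can the deterministic cost be made nearly linear in $N$? Does Theorem 6.1 have a deterministic version? Finally, our analysis uses the bounding step only through (3). It would be useful to know for which models a good incumbent brings the cost of Algorithm 2.1 far below $N$.
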